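Claude

*Autonomous unpublished manuscript*

Letter

# Tight Communication Bounds for Distributed Critical-Point Seeking in Nonconvex Games With Three or More Players

Dear Editor,

This letter determines how long a network of players must communicate to find an $\varepsilon$-approximate critical point of a generalized Nash game. Fix $N\ge3$ players with actions in an interval and private data with bounded Lipschitz derivatives, and let each link of a connected graph carry one bit per round. The optimal number of rounds is $\Theta(\varepsilon^{-(N-1)})$ for nonconvex games whose sequential quadratic programming (SQP) subproblems are regular. It falls to $\Theta(\varepsilon^{-(N-2)})$ if each cost is strongly convex in its owner's action and the intervals are the only constraints. It rises to $\Theta(\varepsilon^{-N})$ if one knows only that a critical point with bounded multipliers exists. In contrast, two players with regular subproblems need only $O(\log^2(1/\varepsilon))$ rounds.

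Distributed Nash-equilibrium (NE) seeking usually relies on convexity together with a monotonicity or stability condition [1], [2]. Huang *et al.* [3] sought a generalized-Nash-equilibrium (GNE) method that needs none of these. They proposed a multi-timescale multi-agent system (MAS) based on SQP, and stated that it reaches a critical point in every smooth game that has a GNE. That statement fails, as the example at the end of this letter shows. The question behind it remains: what does nonconvexity cost a network of players who hold private data? NE-seeking methods for digital links have been designed [4], [5], but an answer requires a bound on all methods.

A single solver that queries a Lipschitz self-map of a cube of fixed dimension $d\ge2$ needs $\Theta(\varepsilon^{-(d-1)})$ evaluations to find an approximate fixed point [6]–[8]. This does not settle the communication problem, because a player knows its own function everywhere and may compute freely. Indeed, Ganor *et al.* [9] gave polylogarithmic protocols for low-dimensional Sperner problems, including a planar one with three parties. The communication lower bounds in [9]–[12] concern growing dimensions or growing finite action sets. We know of no earlier tight bound for a fixed number of players with scalar actions.

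The contributions are as follows. 1) We prove the three bounds above. The algorithms are deterministic, and the lower bounds hold for all randomized algorithms. 2) We show that the difficulty begins with the third player. A regular three-player game becomes exponentially easier when any two players pool their data, so the lower bound cannot be obtained by merging players. 3) For $N\ge3$ players with nonconvex costs and vector actions in boxes of total dimension $d$, we prove the bound $\Theta(\varepsilon^{-(d-1)})$.

**Notations:** $[n]=\{1,\dots,n\}$, $\partial_i=\partial/\partial x_i$, and $\|\cdot\|$ is the maximum norm. $\mathbf 1$ is the all-ones vector. TV is the total variation distance. Homotopy and homology groups are written $\pi_k$ and $H_k$. Constants may depend on the number of players, their action dimensions and the bound $L$ below, but never on $\varepsilon$ or on a grid size $n$.

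**Graph theory fundamentals:** The players are the nodes of an undirected graph $\mathcal G$. In each round, every player sends one bit to each neighbor. That bit may be any function of the player's own data, the bits it has received, and random coins shared by all. If $\mathcal G$ is connected, one bit can be broadcast in $N$ rounds, and one round can be simulated by $N^2$ broadcast bits. We therefore count broadcast bits.

**Problem statement:** Player $i$ knows only $f_i,g_i,h_i$ and solves

$$\min_{x_i}\ f_i(\mathbf x)\quad\text{s.t.}\quad g_i(\mathbf x)\le0,\quad h_i(\mathbf x)=0. \tag{1}$$

The maps $g_i,h_i$ are vector-valued, and the inequalities include $-1\le x_i\le1$. Let $X=[-1,1]^N$ and $F_i=\partial_if_i$.

*Definition 1:* A point $\mathbf x\in X$ is $\varepsilon$-critical if every player $i$ has multipliers $\lambda_i\ge0$ and $\mu_i$ such that

$$|F_i+\lambda_i^T\partial_ig_i+\mu_i^T\partial_ih_i|\le\varepsilon,\qquad \|\min\{\lambda_i,-g_i\}\|\le\varepsilon,\qquad \|h_i\|\le\varepsilon. \tag{2}$$

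For $\varepsilon=0$ these are the Karush–Kuhn–Tucker conditions, and $\mathbf x$ is called critical.

*Assumption 1:* The data are smooth, and each player has at most $L$ constraints, where $L\ge 2$. The functions $F_i,g_i,h_i,\partial_ig_i,\partial_ih_i$ are bounded by $L$ and $L$-Lipschitz on $X$.

*Assumption 2:* The graph $\mathcal G$ is connected.

*Assumption 3:* The game has a critical point with multipliers bounded by $3L$.

The SQP subproblem of player $i$ at $\mathbf x$ is

$$\min_{z}\ \tfrac12z^2+F_iz\quad\text{s.t.}\quad g_i+z\,\partial_ig_i\le0,\quad h_i+z\,\partial_ih_i=0. \tag{3}$$

The subproblems are called *regular* if they have solutions $z_i(\mathbf x)$ throughout $X$, the $z_i$ are $3L$-Lipschitz, and the multipliers are bounded by $3L$. In that case $z_i\ge0$ where $x_i=-1$, and $z_i\le0$ where $x_i=1$. The optimality conditions of (3) show that every $\mathbf x$ is $L\|\mathbf z(\mathbf x)\|$-critical.

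Under Assumptions 1 and 2, consider three classes of games.

- $\mathcal K_0$: the intervals are the only constraints, and $\partial_i^2f_i\ge1$ for all $i$.
- $\mathcal K_1$: the subproblems are regular.
- $\mathcal K_2$: Assumption 3 holds.

A game with only interval constraints belongs to $\mathcal K_1$, whatever its costs. By the Poincaré–Miranda theorem, $\mathcal K_0\subset\mathcal K_1\subset\mathcal K_2$.

An algorithm solves a class if, for every game in it, the actions chosen by the players at the end form an $\varepsilon$-critical point with probability at least $3/4$. Let $\mathsf T_k(\varepsilon)$ be the least worst-case number of rounds needed to solve $\mathcal K_k$.

*Remark 1:* This model covers every MAS whose links have a finite bit rate, with any number of layers and timescales. It does not cover ideal analog links, which can carry infinitely many bits.

**Main results:** We begin with the algorithms. They adapt bisection by topological degree [6], [7] and bisection along a path [9], [13].

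*Theorem 1:* 1) For $N\ge3$ and $k=0,1,2$, a deterministic algorithm gives $\mathsf T_k(\varepsilon)=O(\varepsilon^{-(N-2+k)})$.

2) Let $N\ge2$. If all players but one pool their data, then $O(\log^2(1/\varepsilon))$ bits between the two sides solve $\mathcal K_1$.

*Proof:* Use a dyadic grid on $X$ whose mesh $\eta$ is a small multiple of $\varepsilon$.

For $\mathcal K_2$, each player announces, for every grid point, whether it can satisfy (2) there. The grid point nearest to the critical point of Assumption 3 passes all tests.

For $\mathcal K_1$, player $i$ assigns to each grid point $p$ a sign $s_i(p)=\pm1$ with $s_i(p)z_i(p)\ge0$. It uses $+1$ where $p_i=-1$ and $-1$ where $p_i=1$. The multilinear interpolant $\tilde s$ of these signs has nonzero degree on $X$.

The players announce their signs on the boundary and middle hyperplanes of the current cube, starting with $X$. If $\tilde s$ vanishes there, they stop. Otherwise they pass to one of the $2^N$ subcubes on which its degree is nonzero. They end at a grid cell that contains a zero of $\tilde s$. Each $s_i$ takes both values on the vertices of that cell, so $\|\mathbf z\|=O(\eta)$ in it. The numbers of bits form a geometric series with sum $O(\eta^{-(N-1)})$.

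For $\mathcal K_0$, the best response $b(\mathbf x')$ of player $N$ to $\mathbf x'=(x_1,\dots,x_{N-1})$ is Lipschitz, and $z_N(\mathbf x',b(\mathbf x'))=0$. Run the same bisection on $(z_i(\mathbf x',b(\mathbf x')))_{i<N}$. At each visited grid point, player $N$ announces $b$ rounded to a multiple of $\eta$. This changes each $z_i$ by only $O(\eta)$. Announcing differences between neighboring points costs $O(1)$ bits per point and $O(\log(1/\eta))$ bits per hyperplane. The total is $O(\eta^{-(N-2)})$.

For 2), let player $N$ be alone. Browder's theorem [14] states that the fixed points of a continuous family of self-maps of a cube, indexed by an interval, contain a connected set that meets both ends of the interval. Apply it to $(x_i+z_i)_{i<N}$ with parameter $x_N$. The pooled side then knows a simple grid path from $x_N=-1$ to $x_N=1$ along which $z_i=O(\eta)$ for all $i<N$. The function $z_N$ is nonnegative at its start and nonpositive at its end. Bisect the path: one side names the midpoint, and the other returns the sign of $z_N$. There are $O(\log(1/\eta))$ steps of $O(\log(1/\eta))$ bits each. ■

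For the lower bounds, we hide an integer flow on a grid in the players' costs. The flow is conserved at all vertices but one, and all approximate critical points lie in the cell of that vertex. Lemmas 1 and 2 show that locating the vertex is expensive. Lemmas 3 and 4 build the game. The obstacle is that each player must build its own function without knowing the flow, and without creating other critical points.

First, we share a bit among players 1, 2 and 3. A *flag* of the $20\times20$ square grid on a torus is a mutually incident vertex, edge and square. Given two flags, player 1 receives both vertices, player 2 both edges, and player 3 both squares. Let $R_0$ be the set of triples of shares obtained in this way.

Let $\vartheta$ translate the first edge and the second square by $(10,10)$, and put $R_1=\vartheta R_0$. Each player can apply its part of $\vartheta$ alone. Let $\Gamma$ be the product of two copies of the symmetry group of the grid. It acts on each player's shares, commutes with $\vartheta$, and is transitive on $R_0$ and on $R_1$. Every share occurs in $R_0$, and $R_0$ is connected under changes of one player's share.

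For a bit string $\sigma$, let $R_\sigma=\prod_eR_{\sigma_e}$. We call $\sigma$ the *class* of the triples in $R_\sigma$. The distance between two shares of one player is the largest maximum-norm distance on the torus between the centers of corresponding components. The centers within a flag are at most $1/2$ apart, which gives two properties.

- (P1) If two triples of the same class agree in one share, their other shares are within distance 1.
- (P2) If two triples have different classes, at most one player's shares are within distance 2.

For (P2), consider a position where the classes differ. Closeness within 2 for one player forces distance at least 7 for each of the other two, in one of the two tori.

For a broadcast protocol, let $\Pi_\sigma$ be the joint law of the coins and the transcript when the shares are uniform on $R_\sigma$. The next lemma combines the block method of [15], [16] with the information argument of [17].

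*Lemma 1:* For every $\delta>0$ there is a constant $C$ with the following property. Suppose that $\sigma^1,\dots,\sigma^m$ differ from $\sigma$ on pairwise disjoint sets of positions, and that a $c$-bit protocol has $\mathrm{TV}(\Pi_\sigma,\Pi_{\sigma^j})\ge\delta$ for all $j$. Then $m\le Cc$.

*Proof:* Given triples $\xi_1,\dots,\xi_m$, the players generate shares without communicating. At a position $e$ where $\sigma^j$ differs from $\sigma$, they use $\vartheta^{\sigma_e}\gamma_e\xi_j$. Here the $\gamma_e\in\Gamma$ are public, independent and uniform. At the remaining positions they use a fixed element of $R_0$ in place of $\xi_j$. If all $\xi_j$ lie in $R_0$, the result is uniform on $R_\sigma$. If one $\xi_j$ lies in $R_1$ instead, it is uniform on $R_{\sigma^j}$.

Call two elements of $R_0$ adjacent if they differ in exactly one share. Independently for each $j$, let $\Theta_j$ be a uniform adjacent pair and $\xi_j$ a uniform member of it. Let $\rho$ denote all coins, including the $\gamma_e$, and let $\tau$ be the transcript. In terms of mutual information,

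$$c\ge I(\tau;\xi\mid\Theta,\rho)\ge\sum_jI(\tau;\xi_j\mid\Theta,\rho).$$

Fix $j$ whose term is at most $c/m$. Let $P_T$ be the law of $\omega=(\rho,\Theta_{-j},\tau)$ when $\xi_j$ is set to $T$. By Pinsker's inequality, $\mathrm{TV}(P_T,P_{T'})\le\alpha=O(\sqrt{c/m})$ for all adjacent $T,T'$. We may assume $\alpha<1$.

Given $\rho$ and $\Theta_{-j}$, the players' inputs are independent. The inputs that produce a given transcript form a product set. Hence the density of $P_T$ factors as $p_1(\omega,T_1)p_2(\omega,T_2)p_3(\omega,T_3)$.

Fix $T\in R_0$. Take a walk in $R_0$ from $T$, of constant length $J$, in which each of the three shares of $\vartheta T$ occurs. By Markov's inequality, outside a set of $P_T$-measure $O(\sqrt\alpha)$, each step multiplies the density by a number in $[1-\sqrt\alpha,1+\sqrt\alpha]$. A step changes only one factor. Outside that set, therefore, $P_{\vartheta T}\ge(1-\sqrt\alpha)^{3J}P_T$. It follows that

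$$\delta\le\mathrm{TV}(P_T,P_{\vartheta T})=O(\sqrt\alpha)=O((c/m)^{1/4}).\qquad ■$$

Let $D\ge2$. Attach a *source* vertex to the corner $(1,\dots,1)$ of the grid graph $[n]^D$. An *$M$-flow* assigns an integer in $[-M,M]$ to each oriented edge, coded by a fixed number of bits. The *charge* of a vertex is its inflow minus its outflow, plus 1 at the source. A vertex is *charged* if its charge is nonzero.

The next proof deletes one routed path, as in [12]. It uses routing through intermediate points [18], and counts free routes to keep the congestion constant.

*Lemma 2:* There is $M=M(D)$ with the following property. Suppose that a protocol receives uniform shares of an $M$-flow and, whenever exactly one vertex is charged, announces it with probability at least $3/4$. Then it uses $\Omega(n^{D-1})$ bits.

*Proof:* Put $r=D-1$, $A=[n]^r$ and $m=n^r$. Call the last coordinate the height, and identify $a\in A$ with $(a,1)$. Let $B=A\setminus\{\mathbf 1\}$. For $a,w\in A$, define the *stations*

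$$p_l(a,w)=(w_1,\dots,w_l,a_{l+1},\dots,a_r),\qquad l=0,\dots,r.$$

The path $P(a,w)$ starts at $a$. For $l=1,\dots,r$, it moves vertically to height $a_l$ and then along axis $l$ from $p_{l-1}$ to $p_l$. Finally it descends to $w$. A *route* from $a\in A$ to $b\in B$ via $w$ is the flow $P(a,w)-P(b,w)$.

A *configuration* is a set of routes with distinct starts and distinct ends, subject to a capacity rule. For each $l$ and $p$, at most $4r$ routes have $p_l(a,w)=p$, and at most $4r$ have $p_l(b,w)=p$. Its flow is the sum of its routes and one unit on the source edge.

A vertical line is used only by paths that have the corresponding station. A line used along axis $l$ determines $p_{l-1}$, since its height is $a_l$. Each route lies in $O(1)$ lines, and each line carries $O(1)$ routes. Thus the flow is bounded by a constant $M$, and each route shares edges with $O(1)$ others.

Any unused start $a$ can be joined to any unused end $b$ via at least $m/2$ points $w$. To see this, fix $l\ge1$. As $w$ varies, $p_l(a,w)$ is uniform on the $n^l$ points with the same last $r-l$ coordinates as $a$. At most $n^l$ routes start at such points, so at most a fraction $1/(4r)$ of these stations is full. The same holds for $b$. A union bound over the $2r$ conditions proves the assertion.

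In particular, there are *full* configurations, in which every $b\in B$ is an end. The only charged vertex of a full configuration $\zeta$ is its unused start $t(\zeta)$.

Choose a full $\zeta$ and $b\in B$ uniformly, and let $\zeta_b$ be $\zeta$ without the route ending at $b$. Given $\zeta_b$, all completions are equally likely. There are two unused starts, and each gives between $m/2$ and $m$ completions. Thus a protocol run on $\zeta_b$ announces $t(\zeta)$ with probability at most $2/3$. Run on $\zeta$, it does so with probability at least $3/4$.

Consequently, for some $\zeta$, the average over $b$ of $\mathrm{TV}(\Pi_\zeta,\Pi_{\zeta_b})$ is at least $1/12$. At least $(m-1)/24$ routes give distance at least $1/24$, and $\Omega(m)$ of them are pairwise edge-disjoint. Lemma 1 completes the proof. ■

We now turn shares into functions. Fix a finite set $E$ of bit positions. Let $V$ be the space of real functions $u$ on the disjoint union of the players' sets of shares. We use two models.

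- Model I has $D\ge3$ players, each player after the third has one dummy share, and $d_T(u)=(u(T_1),\dots,u(T_D))$.
- Model II has three players, $D=2$, and $d_T(u)=(u(T_3)-u(T_1),\,u(T_3)-u(T_2))$.

For $w\in\mathbb R^D$, let $\Delta w\in V$ be constant on each player's shares and satisfy $d_T(\Delta w)=w$. In Model II, take it to be zero for player 3. For nonempty $S\subset\{0,1\}^E$, put

$$Y(S)=\{u\in V:\ d_T(u)\ne0\ \text{ for all }\sigma\in S,\ T\in R_\sigma\},$$

with base point $\Delta\mathbf 1$. Let $\iota\in\pi_{D-1}(Y(S))$ be the image under $\Delta$ of the degree-one generator of $\pi_{D-1}(\mathbb R^D\setminus\{0\})$.

Suppose that $E'\subset E$ and that every string of $S$ restricts to a string of $S'\subset\{0,1\}^{E'}$. Composing $u$ with the restriction of shares gives a *pullback* map $Y(S')\to Y(S)$.

The following lemma is the main step. It says that the degree can be prescribed separately for each class, although no player knows the class. It is a real analogue of the product theorem for transversal complex curves [19].

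*Lemma 3:* In both models there are homomorphisms $\Lambda_S:\mathbb Z^S\to\pi_{D-1}(Y(S))$ such that $\Lambda_S(\mathbf 1)=\iota$ and pullback sends $\Lambda_{S'}(\varphi)$ to $\Lambda_S(\sigma\mapsto\varphi(\sigma|_{E'}))$.

*Proof for Model I:* The complement of finitely many subspaces of codimension at least $q$ is $(q-2)$-connected. Each $\ker d_T$ has codimension $D\ge3$, so Hurewicz's theorem gives $\pi_{D-1}(Y(S))=H_{D-1}(Y(S))$.

Let $S_1,S_2$ be disjoint. By (P2), triples of different classes differ in at least two shares. Hence $Y(S_1)\cup Y(S_2)$ is the complement of subspaces of codimension at least $D+2$, and its groups $H_D$ and $H_{D-1}$ vanish. Also $Y(S_1)\cap Y(S_2)=Y(S_1\cup S_2)$. By the Mayer–Vietoris sequence and induction, the inclusions induce an isomorphism

$$H_{D-1}(Y(S))\cong\bigoplus_{\sigma\in S}H_{D-1}(Y(\{\sigma\})).$$

Let $\Lambda_S(\varphi)$ be the element whose $\sigma$-component is $\varphi(\sigma)\iota$. Both properties hold because pullback commutes with the inclusions and with $\Delta$.

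*Proof for Model II:* Regard $u$ as assigning a level to every share. The forbidden event is that the three shares of a triple with class in $S$ have the same level. Call the shares of players 1 and 2 *wires*, and those of player 3 *markers*. The set where all markers are above all wires is convex and contains $\Delta\mathbf 1$. We use it as the base point.

For a pair $t=(a,b)$ of wires of players 1 and 2, let $\ell(t)$ be the set of markers that complete it to a triple with class in $S$. For two wires of one player, put $\ell(t)=\emptyset$. If $\ell(t)\neq\emptyset$, all these triples have the same class by (P2). We call it the class of $t$.

*Step 1: Swaps.* A *swap* exchanges two adjacent wires in a linear order of all wires. Closed walks of swaps are generated by backtracks and by two kinds of faces: squares, formed by two disjoint swaps, and hexagons, formed by three consecutive wires.

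For a set $U$ of markers and a swap of a pair $t$, define a loop $\gamma_U$ as follows. Lower $U$ below all wires, perform the swap, and raise $U$ again. Markers outside $\ell(t)$ can move freely during this swap. Hence $\gamma_U=1$ if $U\cap\ell(t)=\emptyset$, and all sets $U\supset\ell(t)$ give the same element, which we denote by $\gamma$.

For fixed $U$, the product of the $\gamma_U$ around a closed walk is 1. Indeed, the set where $U$ is below all wires and the other markers are above them is convex and lies in $Y(S)$. Taking $U$ to be all markers, and then $U=\ell(t)$, gives two rules.

- (R1) The product of the $\gamma$ around a closed walk is 1.
- (R2) Suppose that a face swaps $t$, and that $\ell(t')\cap\ell(t)=\emptyset$ for its other pairs $t'$. Then its two swaps of $t$, taken in the same direction, have the same $\gamma$.

*Step 2: Locality.* Call a wire *near* $t=(a,b)$ if it is within distance 1 of $a$ or of $b$, according to its owner. Call it *far* otherwise. If $\ell(t')$ meets $\ell(t)$, then (P1) and (P2) show that both wires of $t'$ are near $t$ when the classes agree, and both are far when they differ.

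We claim that $\gamma$ for a swap of $t$ depends only on the order of the wires near $t$. By (R2), it is unchanged when a far wire passes one near wire other than $a,b$, or passes the adjacent pair $a,b$. We may therefore move all far wires to the bottom. The markers then need to descend only to just below the near wires. The far wires remain below all markers, so they can be reordered freely. This proves the claim.

*Step 3: Separating the classes.* For $\sigma\in S$, let $\gamma^\sigma$ equal $\gamma$ on swaps of class $\sigma$ and 1 on all other swaps. Its product around every face is 1, as we now check.

A face has at most two pairs with nonempty $\ell$. By (R1), only the case of a pair $t$ of class $\sigma$ and a pair $t'$ of another class needs attention. If $\ell(t)\cap\ell(t')=\emptyset$, use (R2). Otherwise both wires of $t'$ are far from $t$, and Step 2 applies.

Let $\theta_\sigma$ be the product of the $\gamma^\sigma$ along a walk that starts with all wires of player 1 below those of player 2 and ends with all of them above. By the preceding check, $\theta_\sigma$ does not depend on the walk. From now on, use walks that keep each player's wires in a fixed order and swap each mixed pair once.

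*Step 4: Commutation.* Consider swaps of $t=(a,b)$ and $t'=(a',b')$, of different classes, in one such walk. We show that their elements $\gamma$ commute. By (P2), either $a,a'$ or $b,b'$ are more than 2 apart. The two cases are symmetric, so assume the first.

The wires near both pairs then belong to player 2. The orders just before the two swaps agree on them. Restrict the first order to the wires near $t$ and the second to the wires near $t'$, and remove $a$ and $a'$. The two restricted orders have a common extension to all wires except $a,a'$. Insert $a$ directly below $b$ and $a'$ directly below $b'$. If $b=b'$, use the order $a,a',b$.

The pairs $t,t'$ now span a square or a hexagon. By Step 2, one swap of each pair in this face has the original value of $\gamma$. By Step 3, so does the other. Rule (R1) then says that the two values commute.

*Step 5: The homomorphism.* By Step 4, the $\theta_\sigma$ commute, and $\prod_\sigma\theta_\sigma$ is the product of all $\gamma$ along the walk. In this loop the markers descend, the two groups of wires exchange places, and the markers rise. Collapsing each player's shares to one level shows that it equals $\iota^{\pm1}$, with a sign independent of $S$. Invert all $\theta_\sigma$ if necessary, and put $\Lambda_S(\varphi)=\prod_\sigma\theta_\sigma^{\varphi(\sigma)}$.

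Finally, pullback replaces every wire by a bundle of coincident wires. Separate each bundle slightly. A swap becomes a run of swaps of all pairs lying over it. Any such pair that has a class restricts to a pair with the restricted class. Thus $\theta_{\sigma'}$ pulls back to the product of the $\gamma$ over all swaps whose class restricts to $\sigma'$. By Step 4, this equals $\prod_{\sigma|_{E'}=\sigma'}\theta_\sigma$. ■

Represent the source by the cell $Q_0=[-1,2]^D$. Represent the grid vertices by the unit cells of $[2,n+2]\times[1,n+1]^{D-1}$. The edges then correspond to the facets shared by two cells, which we call *gates*. The gate of the source edge is $\{2\}\times[1,2]^{D-1}$.

*Lemma 4:* In either model there are constants $K,\delta>0$ such that, for every $n$, each player can construct a smooth function $v_i$ on $\mathbb R^D$ from its own shares of an $M$-flow, with the following properties. The $v_i$ and their first derivatives are bounded by $K$. Put $G=(v_1,\dots,v_D)$ in Model I and $G=(v_3-v_1,v_3-v_2)$ in Model II. Then:

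1) $\|G\|\ge\delta$ outside the interiors of the charged cells.

2) $G_j(\mathbf x)=\operatorname{sign}x_j$ whenever $|x_j|\ge n+3$.

3) In Model I, every charged cell contains a point $p$ near which $G(\mathbf x)=\mathbf x-p$.

*Proof:* Let $\chi$ be smooth, odd and nondecreasing, with $\chi(t)>0$ for $t>0$ and $\chi(t)=1$ for $t\ge1/2$. The background field $G^0=(\chi(x_j))_j$ has degree 1 on $Q_0$ and equals $\mathbf 1$ on all other cells.

Let $S'$ be the set of all code words for one edge, and let $\varphi:S'\to\mathbb Z$ be the decoding map. On each gate, place a map into $Y(S')$ that represents $\Lambda_{S'}(\varphi)$ and equals $\Delta\mathbf 1$ near the boundary of the gate. Orient it to count positively for the cell that the edge enters.

For a cell $Q$, let $E$ consist of the bit positions on its gates. Let $S$ be the set of strings that give $Q$ zero charge. Define a map $\partial Q\to Y(S)$ by pulling back the gate maps and using $\Delta G^0$ elsewhere. By Lemma 3, this map represents the value of $\Lambda_S$ at the charge function. That function vanishes on $S$. The map therefore extends to $u:Q\to Y(S)$, and we may take $u=\Delta\mathbf 1$ on some ball.

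In Model I, choose disjoint smaller balls in this ball, one for each triple $T$ whose class is not in $S$. In the ball for $T$, change only the coordinates $u(T_i)$, so that they equal $x_i-p_i$ near its center $p$. For every other triple $T'$, some entry of $d_{T'}(u)$ still equals 1 there. Hence $u$ still maps into $Y(S)$.

There are only finitely many cell types, independently of $n$, and we use one extension for each. On $Q$, player $i$ sets $v_i(\mathbf x)=u(\mathbf x)(T_i)$, where $T_i$ is its share on the gates of $Q$. Outside the cells it uses its component of $\Delta G^0$. These functions are continuous, because their values on a gate depend only on the shares of that gate.

By compactness, 1) holds with a constant independent of $n$. The $v_i$ also have a common bound and modulus of continuity. Each player now convolves $v_i$ with a fixed even mollifier of sufficiently small radius. This gives the derivative bound and preserves 1)–3), with a smaller $\delta$. ■

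We can now match all three upper bounds.

*Theorem 2:* For every $N\ge3$ there is $L_0$ such that, for all $L\ge L_0$ and every connected graph,

$$\mathsf T_k(\varepsilon)=\Theta\big(\varepsilon^{-(N-2+k)}\big),\qquad k=0,1,2,\quad\text{as }\varepsilon\to0. \tag{4}$$

For $k=1$, the lower bound holds even if the intervals are the only constraints and a strict local NE exists. For $k=2$, it holds even if a local GNE exists and the only other constraint is one public nonconvex inequality shared by two players.

*Proof:* It suffices to specify the $F_i$, since $f_i$ is obtained by integrating in $x_i$. With only interval constraints, (2) implies

$$F_i\le2\varepsilon\ \text{ unless }x_i\le-1+\varepsilon,\qquad F_i\ge-2\varepsilon\ \text{ unless }x_i\ge1-\varepsilon. \tag{5}$$

For $k=0,1$, take shares of a flow with exactly one charged vertex. Put $\kappa=2(n+3)$, and write $\hat v(\mathbf x)=v(\kappa\mathbf x)/(K\kappa)$ for any function $v$. The first derivatives of $\hat v_i$ are at most 1 in absolute value. Moreover, $\hat G_j$ has the sign of $x_j$ when $|x_j|\ge1/2$.

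*The class $\mathcal K_1$.* Use Model I with $D=N$, and set $F_i=\hat v_i$. By (5) and the signs of $\hat G$, every $\varepsilon$-critical point has $\|\hat G\|\le2\varepsilon$. Lemma 4 also supplies a strict local NE.

*The class $\mathcal K_0$.* Let $D=N-1$ and $\mathbf x'=(x_1,\dots,x_{N-1})$. For $N\ge4$, use Model I and put $w_i=v_i$ for $i<N$ and $w_N=0$. For $N=3$, use Model II and put $(w_1,w_2,w_3)=(-v_1,-v_2,v_3)$. In both cases player $i$ knows $w_i$, and $G_i=w_i+w_N$. Following the idea of imitation games [10], let player $N$ track the others:

$$s=2\Big(Nx_N-\sum_{i<N}x_i\Big),\qquad F_N=s+\hat w_N(\mathbf x'),\qquad F_i=-s+\hat w_i(\mathbf x')\quad(i<N).$$

Then $\partial_iF_i\ge1$ for all $i$, so the game lies in $\mathcal K_0$. For small $\varepsilon$, $F_N$ has the sign of $x_N$ when $|x_N|\ge1-\varepsilon$. Hence (5) gives $|F_N|\le2\varepsilon$ at an $\varepsilon$-critical point. Since $\hat G_i=F_i+F_N$, (5) and the signs of $\hat G$ give $\|\hat G(\mathbf x')\|\le4\varepsilon$.

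In both cases, choose $n=\Theta(1/\varepsilon)$ with $4\varepsilon K\kappa\le\delta/2$. The first $D$ actions of an $\varepsilon$-critical point, multiplied by $\kappa$, form a point where $\|G\|\le\delta/2$. The players announce this point to a small constant accuracy, using $O(\log n)$ further bits. The announced point still has $\|G\|<\delta$, so it identifies the charged cell. By Lemma 2, the algorithm uses $\Omega(n^{D-1})$ bits.

*The class $\mathcal K_2$.* Let $q=x_1^2+x_2^2-1/2$. Players 1 and 2 share the constraint $g=q^2-1/16\le0$, which defines an annulus. The other players have zero costs.

The field $W=(-x_2,x_1)+q\,(x_1,x_2)$ has no zero on the annulus, and $W\cdot\nabla g\ge1/16$ on its boundary. Modify $W$ near the interior point $(1/2,-1/2)$, without creating zeros, so that it equals $(1/2,1/2)$ near that point. Let $\beta\ge0$ be smooth, equal to zero on a small square $\Sigma$ about that point, and equal to 1 outside the region where $W$ is constant. Put $F_i=(\beta+\eta)W_i$ for $i=1,2$.

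Pack $m=\Theta(\eta^{-N})$ disjoint cubes of side $2\eta$ into $\Sigma\times[-1/2,1/2]^{N-2}$. Give players 1 and 2 subsets $J_1,J_2$ of these cubes. On a cube in $J_i$ with center $p$, replace $F_i$ by $\eta\,\psi_i((\mathbf x-p)/\eta)$. Here $\psi_i$ is a fixed smooth function, equal to $1/2$ near the boundary of $[-1,1]^N$ and to the $i$th coordinate near 0. Assumption 1 holds uniformly in $\eta$. The center of a common cube is a local GNE with zero multipliers.

Let $\varepsilon$ be a small multiple of $\eta$. Near the boundary of the annulus, some $i\in\{1,2\}$ has $F_i\,\partial_ig$ bounded below by a positive constant. No nonnegative multiplier can then satisfy (2). Elsewhere, (2) forces the multipliers of players 1 and 2 to be at most $\varepsilon$, so $|F_1|,|F_2|=O(\varepsilon)$. This happens only in a common cube.

An algorithm for $\mathcal K_2$ therefore finds a common cube whenever there is one. Checking its answer takes $O(\log m)$ bits. This decides whether $J_1$ and $J_2$ are disjoint, which requires $\Omega(m)$ bits [20]. ■

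*Remark 2:* By (4), the best residual that can be guaranteed after $t$ rounds on $\mathcal K_1$ is $\Theta(t^{-1/(N-1)})$. No choice of timescales improves this order on links of finite rate.

*Remark 3:* For $N=3$, the class $\mathcal K_1$ requires $\Theta(\varepsilon^{-2})$ bits, although every division of the players into two sides requires only $O(\log^2(1/\varepsilon))$. Such gaps are known to be possible for search problems [21]. Here one occurs in equilibrium seeking itself.

For vector actions there is a further obstacle: each player's block of $G$ must be a gradient in its own variables. We remove it by convex integration.

*Theorem 3:* Let $N\ge3$, let $x_i\in[-1,1]^{n_i}$ with no other constraints, and put $d=\sum_in_i$. Assume that the $f_i$ are smooth and the $\nabla_{x_i}f_i$ are bounded by $L$ and $L$-Lipschitz, with $L$ sufficiently large. Read (2) coordinatewise. On a connected graph, the optimal number of rounds is $\Theta(\varepsilon^{-(d-1)})$.

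*Proof:* The bisection in Theorem 1 works in dimension $d$. For the lower bound, use Model I with $D=d$, giving each coordinate the share of its owner. Triples of different classes still differ in at least two coordinates, so Lemma 3 holds.

Lay out the cells in coordinates $\mathbf y$ defined by $\mathbf x=\mathbf y+(\sum_ly_l)\mathbf 1$. Each $y_l$ depends on every coordinate of $\mathbf x$. The field $G^0(\mathbf x)$ still has degree 1 on $Q_0$ and equals $\mathbf 1$ on the other cells. For a family $\phi=(\phi_{i,a})$ of functions, indexed by players and their shares, put $\mathcal D\phi=(\nabla_{x_i}\phi_{i,a})\in V$. The background $\Delta G^0$ has this form.

We use Gromov's theorem [22, Theorem 18.2.1]. Consider an open first-order differential relation on a cube. It is *ample in the coordinate directions* if, whenever all entries of a jet except one partial derivative are fixed, each component of the set of allowed values of that derivative has the whole space as its convex hull. The theorem says that a formal solution of such a relation that is genuine near the boundary is homotopic to a genuine solution, through formal solutions fixed near the boundary.

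Apply this to the open relation "$\mathcal D\phi\in Y(S)$ at every point of $Z$", where $Z$ is a closed subset of a $\mathbf y$-cube. Varying $\partial\phi/\partial y_l$ adds an arbitrary multiple of $\nabla_{x_i}y_l\neq0$ to each $\nabla_{x_i}\phi_{i,a}$. Each triple excludes either nothing or an affine subspace of codimension $N\ge3$. Thus the relation is ample.

The map from jets to $V$ is linear and onto. Consequently, a continuous $u$ that maps $Z$ into $Y(S)$ and has the form $\mathcal D\phi$ near the boundary can be deformed to some $\mathcal D\tilde\phi$. The deformation is fixed near the boundary and keeps the image of $Z$ in $Y(S)$.

First take a unit cube bisected by a gate, with $Z$ the gate. Let $u$ equal the gate map on $Z$ and $\Delta\mathbf 1$ near the boundary of the cube. We obtain a compactly supported perturbation of the background costs that represents $\Lambda_{S'}(\varphi)$ on the gate. Cut it off in the normal direction, so that different gates have disjoint supports and no other facet is affected.

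Next take $Z$ to be a whole cell. Its boundary map is null-homotopic, as in Lemma 4. We can therefore choose an extension into $Y(S)$ that agrees near the boundary with the field just constructed. Gromov's theorem gives a correction of the costs supported inside the cell.

Only finitely many perturbations are needed, up to translation, and each player selects its own by its shares. The resulting costs have uniformly bounded first and second derivatives. Their field $(\nabla_{x_i}f_i)_i$ is bounded away from zero outside the charged cell and equals $G^0$ outside all cells. Replace $f_i(\mathbf x)$ by $f_i(\kappa\mathbf x)/(K\kappa^2)$, with $\kappa=\Theta(n)$ so large that all cells lie inside $(-\kappa/2,\kappa/2)^d$. The argument for $\mathcal K_1$ in Theorem 2 now applies. ■

**An example:** Let $N=3$ and $f_i=x_i^2/2+4x_ix_{i+1}$ on $[-1,1]^3$, with indices modulo 3. This game belongs to $\mathcal K_0$ for large $L$. Its only critical point is the origin, because the composition of the three best responses is nonincreasing.

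Consider MAS (5) of [3] with its matrix $M$ equal to the identity. Near the origin the constraints are inactive, the system is linear, and its fast layers are stable. As the ratios $\epsilon_2/\epsilon_1$ and $\epsilon_3/\epsilon_1$ of its time constants tend to zero, the three slow eigenvalues, multiplied by $\epsilon_1$, tend to $-5$ and $1\pm2\sqrt3\,\mathrm i$. For all sufficiently small ratios, the equilibrium is therefore a saddle, and almost no trajectory converges to it. This contradicts Theorem 2 of [3].

The algorithm of Theorem 1 finds an $\varepsilon$-critical point of this game, and of every other three-player game in $\mathcal K_0$, in $O(1/\varepsilon)$ rounds. By Theorem 2, that order cannot be improved over the class.

**Conclusion:** For a fixed number $N\ge3$ of players with scalar actions, the communication exponents of $\mathcal K_0$, $\mathcal K_1$ and $\mathcal K_2$ are exactly $N-2$, $N-1$ and $N$. Giving up strong convexity costs one power of $1/\varepsilon$, and giving up regularity of the SQP subproblems costs one more. We have not determined the exact polylogarithmic order for two players, the dependence of the constants on $N$ and the graph, or the exponent for convex games with vector actions.
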